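# Generalization of Gradient Methods Beyond Differential Privacy: Near-Optimal Rates for High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods reuse their training data, so a small training gradient need not mean a small population gradient. For general nonconvex losses, guarantees that improve on a single pass over the data pay a power of the model dimension or of the data dimension. We show that neither cost is necessary when computation is unrestricted. Suppose that the loss is known and differentiable with gradients bounded by $G$, that the population loss is bounded below, and that each example has $b$ bits. Then $n$ examples suffice to find, with probability $1-1/n$, a point whose squared population gradient is at most
$$\frac{G^2}{n}\exp\Big(O\big(\sqrt{\log(nb)\log\log(nb)}\big)\Big).$$
The bound does not depend on the number of parameters, the smoothness, or the initial suboptimality. It is $n^{-1+o(1)}$, with the optimal exponent, whenever $b$ is at most polynomial in $n$. In contrast, differential privacy and general-purpose adaptive data analysis need about $\sqrt b$ examples even for constant accuracy. Our method replaces the sample by a synthetic population, on which a given optimizer such as RMSprop can run for arbitrarily many steps. The construction is information-theoretic, and we do not provide an efficient implementation.

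## 1 Introduction

We study the problem
$$\min_{\mathbf w\in\mathbb R^d} f(\mathbf w)\triangleq\mathbb E_{z\sim\mathcal P}[\ell(\mathbf w,z)],\tag{1}$$
where the loss $\ell$ is known and may be nonconvex, and $\mathcal P$ is observed only through $n$ i.i.d. examples. The goal is to make $\|\nabla f(\mathbf w)\|^2$ small. At one fixed point, the sample estimates $\nabla f$ with squared error $O(1/n)$. An optimizer, however, chooses its points using the same sample. We ask how much this choice must cost.

A single pass of stochastic gradient descent avoids reuse and attains $O(n^{-1/2})$ for smooth $f$ [11]. Variance reduction attains $O(n^{-2/3})$ when the individual losses are smooth [9]. Zhou et al. [24] proposed to make reused data behave like fresh data by passing gradients through a differentially private mechanism. They state a rate of $\tilde O(d/n^{2/3})$ for their method, SAGD, and leave the dependence on $d$ as a question for future work.

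Private multiplicative weights can replace $d$ by the number $b$ of bits in one example [4, 12, 13]. This route has a limit. Any mechanism that answers many adaptive queries from an arbitrary analyst needs about $\sqrt b$ examples [16]. Such mechanisms give nothing for high-dimensional data with $b\gg n^2$.

An optimizer is not an arbitrary analyst. Its code is known, and all its information about $\mathcal P$ comes from the sample. We show that this difference reduces $\sqrt b$ to $b^{o(1)}$. Our method, *Synthetic-Population Gradient Descent* (SPGD), builds a distribution $\mathcal Q$ from the sample and then optimizes the expected loss under $\mathcal Q$. It makes no attempt to hide individual examples. It instead controls what remains to be learned about $\mathcal P$ once $\mathcal Q$ is known.

For $b$-bit examples, bounded gradients and unrestricted computation, our contributions are the following.

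- We prove a gradient concentration theorem for every known optimizer (Theorem 1). With constant confidence, $\epsilon^{-2}(bT/\epsilon)^{o(1)}$ examples make all $T$ gradients of the run accurate to $\epsilon G$, in any dimension.
- For a smooth population loss, we show that RMSprop on the synthetic population has average squared population gradient $O(1/T)+(nb)^{o(1)}/n$ (Theorem 2). The statistical term does not depend on $d$ or $T$.
- We determine the optimal exponent for nonconvex stationarity on data of polynomial length (Theorem 3). For differentiable losses with $f$ bounded below and $b\le\mathrm{poly}(1/\epsilon)$, the sample complexity of reaching $\|\nabla f\|\le\epsilon G$ is $\epsilon^{-2-o(1)}$.
- We obtain corresponding bounds for statistical query algorithms, for continuous variational inequalities, and for real-valued data on which the gradient has Lipschitz dependence.

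Section 2 reviews related work and fixes notation. Section 3 presents the algorithm and its guarantees, Section 4 gives further applications, and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Related Work

**Stationary Points of the Population Loss:** The rates $n^{-1/2}$ and $n^{-2/3}$ are optimal in their respective settings when $n$ counts calls to a stochastic gradient oracle [3]. Recent oracle bounds also allow repeated evaluation of a sampled loss [6]. We count examples only. In that model, uniform convergence gives $\tilde O(d/n)$ under regularity conditions [18]. Foster et al. [10] obtain $\tilde O(1/n)$ for convex problems and ask what happens in the nonconvex case when each sample reveals its whole loss function. Theorem 3 settles the exponent when the sampled functions come from a known family of size $2^{\mathrm{poly}(n)}$.

**Differential Privacy and Adaptive Data Analysis:** Differential privacy preserves validity under adaptive reuse [7], which is the basis of SAGD [24]. Private multiplicative weights [13] answers polynomially many adaptive queries to accuracy $\epsilon$ with $\tilde O(\sqrt b/\epsilon^3)$ examples [4]. Ghazi et al. [12] extend that mechanism to vector queries with no dependence on $d$. Huh [14] avoids dependence on $b$ by assuming that $\mathcal P$ has bounded density with respect to a known distribution.

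Without such an assumption, Lyu and Talwar [16] prove a lower bound of $\tilde\Omega(\sqrt b/\epsilon^2)$ for all mechanisms. Private algorithms need $\tilde\Omega(\sqrt b)$ examples even to estimate the means of $b$ bits [5]. These bounds do not conflict with ours, because the analyst in [16] may know $\mathcal P$ and our algorithm is not private.

The closest model to ours is the Bayesian adaptive data analysis of Elder [8], in which the analyst has no extra knowledge. Elder shows that natural posterior-based mechanisms still fail there. Nissim et al. [20] prove computational hardness in a related model.

**Information-Theoretic Tools:** Our potential function is the information bottleneck objective [22]. It measures the violation of a strong data processing inequality [1, 2]. Conditioning until a potential stops decreasing is the idea behind pinning and correlation rounding [19, 21], but conditioning on whole examples in the standard way gives bounds polynomial in $b$. Conditionally independent copies, which we use in Lemma 2, come from the study of non-Shannon inequalities and common information [17, 23]. The main new step is the nested filter of Lemma 3 and its use across scales.

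### 2.2 Notations

For a distribution $\mathcal Q$ on the data domain $\mathcal Z$, write $\mathcal Q\phi=\mathbb E_{z\sim\mathcal Q}\,\phi(z)$ and $f_{\mathcal Q}(\mathbf w)=\mathcal Q\,\ell(\mathbf w,\cdot)$, so that $f=f_{\mathcal P}$. The norm $\|\cdot\|$ is Euclidean. A *$G$-bounded query* is a map $\phi$ from $\mathcal Z$ to a finite-dimensional Euclidean space with $\|\phi(z)\|\le G$. For $u\ge1$ and a sufficiently large absolute constant $c$, let
$$\rho(u)\triangleq\exp\Big(c\sqrt{\ln(64u)\,\ln\ln(64u)}\Big)=u^{o(1)}.$$

We use two assumptions.

- **(A1)** $|\mathcal Z|\le2^b$, where $b\ge1$.
- **(A2)** The loss is known to the learner, each $\ell(\cdot,z)$ is differentiable on $\mathbb R^d$, and $\|\nabla\ell(\mathbf w,z)\|\le G$ for all $\mathbf w,z$.

Our theorems are worst-case statements, but their proof passes through a Bayesian model. In that model the population is $\mathcal P_\theta$, where $\theta$ has a known prior with finite support. All random variables take finitely many values, and information is measured in nats.

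A *fresh block* $Z_k$ consists of $k$ examples that, given $\theta$, are i.i.d. from $\mathcal P_\theta$ and independent of all earlier variables. A variable is *generated from* $A$ if it is a function of $A$ and independent randomness. Given a variable $Y$, a *probe* is any variable $U$ jointly distributed with $(\theta,Y)$. A probe may depend directly on $\theta$, so the learner generally cannot produce it.

The analysis has an integer parameter $J\ge32$, and we always set
$$\tau=J^{-6},\qquad N=J^4,\qquad K=J^{24}.$$

**Definition 1.** *(Profit and residual) Let*
$$I_k(U\mid Y)=I(U;Z_k\mid Y),\qquad I_\infty(U\mid Y)=I(U;\theta\mid Y).$$
*The profit of a probe $U$ and the residual of $Y$ at scale $k$ are*
$$\pi_k(U\mid Y)=I_k(U\mid Y)-\tau I_\infty(U\mid Y),\qquad V_k(Y)=\sup_U\pi_k(U\mid Y).$$
*We write $V_k(y)$ for the residual computed conditionally on $Y=y$.*

Thus a probe is profitable if a block of $k$ examples sees more than a $\tau$ fraction of its information about the population. Under (A1), for $k\le k'$ and any further variable $X$,
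$$I_k\le I_{k'}\le I_\infty,\qquad 0\le V_k(Y)\le kb,\qquad V_k(Y)=\sum_y\mathbb P\{Y=y\}V_k(y),\tag{2}$$
$$V_k(Y,X)\le V_k(Y)-\pi_k(X\mid Y).\tag{3}$$
The facts in (2) follow from data processing, from $H(Z_k)\le kb$, and from choosing a probe separately for each $y$. Inequality (3) follows by taking the supremum over $U$ in the chain rule $\pi_k(X,U\mid Y)=\pi_k(X\mid Y)+\pi_k(U\mid Y,X)$.

## 3 Synthetic-Population Gradient Descent Algorithm

SPGD has two parts. A routine SYNTH turns the sample into a distribution $\mathcal Q$, and an optimizer then uses exact gradients of $f_{\mathcal Q}$. Algorithm 1 uses the coordinate-wise RMSprop update, as SAGD does. SYNTH is designed with knowledge of the loss and the optimizer.

**Algorithm 1** SPGD

1. **Input:** sample $S$, initial point $\mathbf w_1$, and parameters $T$, $\eta>0$, $\nu>0$, $\beta_2\in[0,1)$.
2. Set $\mathcal Q=\mathrm{SYNTH}(S)$.
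3. **For** $t=1,\dots,T$:
   - Set $\tilde{\mathbf g}_t=\nabla f_{\mathcal Q}(\mathbf w_t)$ and $\mathbf v_t=(1-\beta_2)\sum_{i=1}^t\beta_2^{t-i}\tilde{\mathbf g}_i^2$.
   - Set $\mathbf w_{t+1}=\mathbf w_t-\eta\,\tilde{\mathbf g}_t/(\sqrt{\mathbf v_t}+\nu)$.

Sections 3.1 and 3.2 work in the Bayesian model under (A1). We first show that a summary of the data with small residual generalizes, and then construct such a summary. Section 3.3 removes the prior and derives the convergence rates.

### 3.1 Generalization from a Small Residual

A summary $Y$ defines the synthetic population $\mathcal Q_Y=\mathbb E[\mathcal P_\theta\mid Y]$.

**Lemma 1.** *Suppose that $V_m(Y)\le\delta$. For each value $y$, let $\phi_{y,1},\dots,\phi_{y,T}$ be arbitrary $G$-bounded queries. Then*
$$\mathbb P\Big\{\max_{t\le T}\|\mathcal P_\theta\phi_{Y,t}-\mathcal Q_Y\phi_{Y,t}\|>\frac{11G}{\sqrt m}\Big\}\le(16m+4T)\delta+T2^{-J}.$$

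The queries may be chosen with full knowledge of $Y$, and their dimension plays no role. The idea is that if a query had large posterior error, then a noisy version of its true answer would be a profitable probe.

### 3.2 Constructing the Summary

By (3), appending a profitable variable to $Y$ lowers the residual. The difficulty is that the profitable probe may not be computable from few examples. We show that some other profitable variable is, at a slightly larger scale.

As an illustration, let $\theta$ be a large table. Each example reveals one special entry together with a small random fraction of the other entries. The special entry is a profitable probe, but a whole example contains too much other information to be profitable. Intersecting the entries revealed by logarithmically many examples isolates the special one. General random variables have no intersection, and the next lemma provides a substitute.

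**Lemma 2.** *Let $U,A,Z$ be random variables and let $C$ be a function of $A$. Suppose that*
$$I(U;Z\mid C)-I(U;Z\mid A)\ge\gamma>0.$$
*Then some $W$ generated from $(A,Z)$ satisfies*
$$I(U;W\mid C)\ge\frac\gamma2,\qquad I(W;A,Z\mid C)\le\frac2\gamma\,I(A;Z\mid C)\,I(U;A,Z\mid C).$$

The information in $W$ is therefore controlled by what $A$ and $Z$ share, however large each of them is.

Algorithm 2 applies this operation to $J$ nested lists. It uses only the law of the probe $U$ and never observes its value. Its tests involve information quantities determined by the prior, so its sequence of steps is fixed before any data are seen.

**Algorithm 2** FILTER

1. **Input:** summary $Y$, the joint law of $(\theta,Y,U)$, block size $k$, and threshold $\gamma$.
2. Set $X_1=\dots=X_J=Y$. At all times, let $t_0=0$ and $t_j=I_k(U\mid X_j)$.
3. **While** some $j\in\{1,\dots,J\}$ has $t_j>t_{j-1}+\gamma$, perform a *repair at level $j$*:
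   - Take a fresh block $Z$ of $k$ examples.
   - If $j=1$, set $W=Z$. Otherwise obtain $W$ from Lemma 2 with $A=X_{j-1}$ and $C=X_j$.
   - Append $W$ to each of $X_1,\dots,X_j$.
4. **Output:** among all lists that occurred, one with the largest profit $\pi_k(\cdot\mid Y)$.

**Lemma 3.** *Suppose that $V_m(Y)>\delta\ge2^{-J}Kmb$. With suitable inputs, FILTER uses at most $Km$ fresh examples and outputs $X$ with*
$$\pi_{Km}(X\mid Y)\ge\tau\delta.$$

The data dimension enters only through $2^{-J}b$. Hence $J$ can be logarithmic in $b$, and the loss of scale $K$ is polylogarithmic. Algorithm 3 applies FILTER at a decreasing sequence of scales. The residual at each scale bounds the number of calls needed at the next.

**Algorithm 3** SUMMARY

1. **Input:** a prior, a target scale $m$, and a number $B\ge64$.
2. Set $J=\lceil2\log_2B\rceil+512$, $h=\lceil\sqrt{\ln B/\ln K}\,\rceil$ and $\kappa=B^{1/h}$.
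3. For $0\le l\le h$, set $m_l=K^{h-l}m$ and $\delta_l=m_lb\,\kappa^{-l}$. Let $Y$ be empty.
4. **For** $l=1,\dots,h$: **while** $V_{m_l}(Y)>\delta_l$, append to $Y$ the variable $X$ given by Lemma 3 for $(m_l,\delta_l)$.
5. **Output:** $Y$ and $\mathcal Q_Y$.

**Lemma 4.** *For every prior, SUMMARY outputs $Y$ with $V_m(Y)\le mb/B$. It uses at most*
$$m\exp\big(c_0\sqrt{\ln B\,\ln\ln B}\big)$$
*examples, where $c_0$ is an absolute constant.*

### 3.3 Gradient Concentration and Convergence

A minimax argument removes the prior. The resulting routine SYNTH draws one of finitely many priors at random, runs SUMMARY, and returns $\mathcal Q_Y$.

**Theorem 1.** *Assume (A1). Let $\mathcal C$ be a nonempty convex set of distributions on $\mathcal Z$. Fix any rule that assigns $G$-bounded queries $\phi_{\mathcal Q,1},\dots,\phi_{\mathcal Q,T}$ to each $\mathcal Q\in\mathcal C$. For every $n\ge1$ and $\beta\in(0,1)$, there is a randomized map $\mathrm{SYNTH}:\mathcal Z^n\to\mathcal C$, depending on this rule, with the following property. For every $\mathcal P\in\mathcal C$, if $S\sim\mathcal P^n$ and $\mathcal Q=\mathrm{SYNTH}(S)$, then*
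$$\max_{t\le T}\|\mathcal P\phi_{\mathcal Q,t}-\mathcal Q\phi_{\mathcal Q,t}\|^2\le\frac{G^2\rho(nbT/\beta)}{n}$$
*with probability at least $1-\beta$.*

The class $\mathcal C$ may contain all distributions, and the rule need not be continuous. In particular, we may run any optimizer on $f_{\mathcal Q}$, with its random seed fixed in advance, and take $\phi_{\mathcal Q,t}=\nabla\ell(\mathbf w_t,\cdot)$. Every gradient it uses is then close to the population gradient at the same point.

For convergence, it suffices to control the average error. Stacking all the gradients into one query removes the dependence on $T$.

**Theorem 2.** *Assume (A1) and (A2). Fix $L,\Delta>0$, $\beta\in(0,1)$, and parameters of Algorithm 1 with $\eta\le\nu/L$. There is a choice of SYNTH such that, for every $\mathcal P$ for which $\nabla f$ is $L$-Lipschitz and $f(\mathbf w_1)-\inf f\le\Delta$,*
$$\frac1T\sum_{t=1}^T\|\nabla f(\mathbf w_t)\|^2\le\frac{4(G+\nu)\Delta}{\eta T}+\frac{2G^2\rho(nb/\beta)}{n}$$
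*with probability at least $1-\beta$.*

In SAGD, the privacy budget limits $T$, and the optimization and statistical errors must be balanced. Here $T$ can be arbitrarily large at no statistical cost. If the optimizer is also unrestricted, smoothness is unnecessary.

**Theorem 3.** *(a) Assume (A1) and (A2). For every $n\ge1$ and $\beta\in(0,1)$, there is a learner that, for every $\mathcal P$ with $f$ bounded below, outputs $\hat{\mathbf w}$ with*
$$\|\nabla f(\hat{\mathbf w})\|^2\le\frac{4G^2\rho(nb/\beta)}{n}$$
*with probability at least $1-\beta$.*

*(b) There is a smooth nonnegative loss satisfying (A1) and (A2) with $b=d=1$ for which every learner, under some $\mathcal P$, has $\|\nabla f(\hat{\mathbf w})\|^2\ge G^2/(64n)$ with probability at least $1/4$.*

Part (b) is the standard lower bound for estimating a mean. The two parts match up to $n^{o(1)}$ whenever $b$ and $1/\beta$ are at most polynomial in $n$. In this range, finding a stationary point has the same statistical exponent as estimating one gradient. In particular, the oracle lower bounds $\epsilon^{-3}$ and $\epsilon^{-4}$ of [3] cannot hold as sample lower bounds under (A2) for examples of length $\mathrm{poly}(1/\epsilon)$.

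## 4 Further Applications

**Statistical Query Algorithms.** Theorem 1 applies to any algorithm that accesses the population through approximate expectations [15].

**Corollary 1.** *Assume (A1). Let $\mathcal A$ be a deterministic algorithm that asks at most $T$ adaptive queries $\mathcal Z\to[-1,1]$. If $n\ge\rho(nbT/\beta)/\epsilon^2$, then a procedure depending on $\mathcal A$ produces a complete run of $\mathcal A$ from $n$ examples. For every $\mathcal P$, with probability at least $1-\beta$, all answers in this run are within $\epsilon$ of their population values.*

For example, an algorithm with $\mathrm{poly}(b)$ queries of constant tolerance needs only $b^{o(1)}$ examples.

**Constrained Problems and Games.** The argument does not need an objective that decreases. It therefore covers first-order equilibria of games, including nonconvex-nonconcave min-max problems.

**Corollary 2.** *Assume (A1). Let $\mathcal W\subset\mathbb R^d$ be nonempty, compact and convex, with normal cone $\mathcal N(\mathbf w)$. Let $F(\cdot,z):\mathcal W\to\mathbb R^d$ be known and continuous, with $\|F\|\le G$. There is a learner that, for every $\mathcal P$, outputs $\hat{\mathbf w}\in\mathcal W$ with*
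$$\operatorname{dist}\big(-\mathcal PF(\hat{\mathbf w},\cdot),\,\mathcal N(\hat{\mathbf w})\big)^2\le G^2\rho(nb/\beta)/n$$
*with probability at least $1-\beta$.*

**Real-Valued Data.** Rounding extends Theorem 3 to continuous domains.

**Corollary 3.** *Let $\mathcal Z=[0,1]^p$. Assume (A2), $\ell\ge0$, and $\|\nabla\ell(\mathbf w,z)-\nabla\ell(\mathbf w,z')\|\le MG\|z-z'\|_\infty$ for all $\mathbf w,z,z'$. Put $b=p\log_2(M\sqrt n+2)$. There is a learner that, for every $\mathcal P$, achieves*
$$\|\mathcal P\nabla\ell(\hat{\mathbf w},\cdot)\|^2\le9G^2\rho(nb/\beta)/n$$
*with probability at least $1-\beta$.*

## 5 Conclusion

For a known differentiable loss with bounded gradients and a population loss that is bounded below, stationarity has no statistical cost in the model dimension and at most a sub-polynomial cost in the data dimension. The $\sqrt b$ cost of privacy and of general adaptive data analysis is therefore not inherent in optimization.

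Two questions remain. First, we do not know whether $\rho$ can be made polylogarithmic. Its present form comes from losing a factor $K$ at each scale. Second, SYNTH is obtained from an existence argument with large constants, and we do not know which losses admit an efficient method with the same rate.

## References

[1] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 1976.

[2] V. Anantharam, A. Gohari, S. Kamath, and C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. *arXiv:1304.6133*, 2013.

[3] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

[4] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. In *STOC*, 2016.

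[5] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

[6] Q. Chen, W. Wu, H. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching complexity for second-order stationary point with sample reuse. *arXiv:2610.16832*, 2026.

[7] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In *STOC*, 2015.

[8] S. Elder. Challenges in Bayesian adaptive data analysis. *arXiv:1604.02492*, 2016.

[9] C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*, 2018.

[10] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. In *COLT*, 2019.

[11] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

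[12] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang. On convex optimization with semi-sensitive features. In *COLT*, 2024.

[13] M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

[14] J. S. Huh. Efficient adaptive data analysis over dense data distributions. *arXiv:2602.07732*, 2026.

[15] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

[16] X. Lyu and K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. *arXiv:2412.14396*, 2024.

[17] K. Makarychev, Y. Makarychev, A. Romashchenko, and N. Vereshchagin. A new class of non-Shannon-type inequalities for entropies. *Communications in Information and Systems*, 2002.

[18] S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 2018.

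[19] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

[20] K. Nissim, U. Stemmer, and E. Tsfadia. Adaptive data analysis in a balanced adversarial model. In *NeurIPS*, 2023.

[21] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[22] N. Tishby, F. C. Pereira, and W. Bialek. The information bottleneck method. In *Allerton Conference*, 1999.

[23] Z. Zhang and R. W. Yeung. On characterization of entropy function via information inequalities. *IEEE Transactions on Information Theory*, 1998.

[24] Y. Zhou, B. Karimi, J. Yu, Z. Xu, and P. Li. Towards better generalization of adaptive gradient methods. In *NeurIPS*, 2020.

## A INFORMATION AND GENERALIZATION ANALYSIS

### A.1 Proof of Lemma 1

By scaling, assume $G=1$. Fix a value $y$ with $V_m(y)\le1/(16m)$ and one of its queries $\phi:\mathcal Z\to\mathbb R^D$. Until the last step, everything is conditional on $Y=y$.

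Let $\mu=\mathcal P_\theta\phi$ and $\bar\mu=\mathbb E\mu=\mathcal Q_y\phi$. Let $\hat\mu$ be the average of $\phi$ over a fresh block $Z_m$. Then $\mathbb E[\hat\mu\mid\theta]=\mu$ and $\mathbb E[\|\hat\mu-\mu\|^2\mid\theta]\le1/m$.

**Step 1: the posterior variance is small.** For $\mathbf p\in[-\frac14,\frac14]^D$, let $\mathsf B_{\mathbf p}$ be the product distribution on $\{\pm1\}^D$ with mean $\mathbf p$. Applying Pinsker's inequality and $\mathrm{KL}\le\chi^2$ in each coordinate gives
$$\tfrac12\|\mathbf p-\mathbf p'\|^2\le\mathrm{KL}(\mathsf B_{\mathbf p}\|\mathsf B_{\mathbf p'})\le\tfrac{16}{15}\|\mathbf p-\mathbf p'\|^2.\tag{4}$$
Take the probe $U\sim\mathsf B_{\mu/4}$ given $\theta$. The distribution $\mathsf B_{\hat\mu/4}$ depends only on $Z_m$, so
$$I(U;\theta)-I(U;Z_m)=I(U;\theta\mid Z_m)\le\mathbb E\,\mathrm{KL}(\mathsf B_{\mu/4}\|\mathsf B_{\hat\mu/4})\le\frac1{15m}.$$
Adding the inequality $I(U;Z_m)-\tau I(U;\theta)\le V_m(y)$ yields
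$$(1-\tau)I(U;\theta)\le\frac2{15m}.\tag{5}$$

For a lower bound, put $\mathbf x=(\mu-\bar\mu)/4$ and $\sigma^2=\mathbb E\|\mathbf x\|^2$. Then $\|\mathbf x\|\le1/2$ and $\sigma^2\le1/16$. We have
$$I(U;\theta)=\mathbb E\,\mathrm{KL}(\mathsf B_{\mu/4}\|\mathsf B_{\bar\mu/4})-\mathrm{KL}(\mathbb E\mathsf B_{\mu/4}\|\mathsf B_{\bar\mu/4}).$$
The first term is at least $\sigma^2/2$ by (4). For the second, let $\mathbf x'$ be an independent copy of $\mathbf x$, and set
$$\xi_i=\frac{x_ix_i'}{1-\bar\mu_i^2/16},\qquad\xi=\sum_i\xi_i.$$
Then $\mathbb E\xi=0$ and $\sum_i|\xi_i|\le\frac{16}{15}\|\mathbf x\|\|\mathbf x'\|<1$. The second term is at most
$$\chi^2(\mathbb E\mathsf B_{\mu/4}\|\mathsf B_{\bar\mu/4})=\mathbb E\prod_i(1+\xi_i)-1\le\mathbb Ee^\xi-1\le\mathbb E\xi^2\le\Big(\frac{16}{15}\Big)^2\sigma^4\le\frac{\sigma^2}{14}.$$
Thus $I(U;\theta)\ge3\sigma^2/7$. Since $\frac37(1-\tau)\ge\frac25$, inequality (5) gives $\sigma^2\le1/(3m)$. Consequently,
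$$\mathbb E\|\hat\mu-\bar\mu\|^2=\mathbb E\|\hat\mu-\mu\|^2+16\sigma^2\le\frac7m.\tag{6}$$

**Step 2: large errors are rare.** Let $\alpha=\sqrt{28/m}$, and define
$$E=\{\|\mu-\bar\mu\|>2\alpha\},\qquad\hat E=\{\|\hat\mu-\bar\mu\|>\alpha\}.$$
Let $q=\mathbb P(E)$ and suppose that $q>0$. By (6), $\mathbb P(\hat E)\le1/4$. The event $E$ depends only on $\theta$, and $\mathbb P\{\|\hat\mu-\mu\|\ge\alpha\mid\theta\}\le1/28$. Hence $\mathbb P(\hat E\mid E)\ge3/4$.

Now take the probe $U=\mathbf 1_E$. Pinsker's inequality gives
$$I(U;Z_m)\ge q\,\mathrm{KL}\big(\mathrm{Law}(Z_m\mid E)\,\|\,\mathrm{Law}(Z_m)\big)\ge q/2,$$
while $I(U;\theta)\le H(U)\le q\ln(e/q)$. Therefore
$$q\Big(\frac12-\tau\ln\frac eq\Big)\le V_m(y).$$
If $\tau\ln(e/q)\le1/4$, then $q\le4V_m(y)$. Otherwise $q\le e^{1-J^6/4}\le2^{-J}$. In all cases, $q\le4V_m(y)+2^{-J}$.

**Step 3: averaging over $y$.** By (2) and Markov's inequality, the values with $V_m(y)>1/(16m)$ have total probability at most $16m\delta$. For the other values, apply Step 2 to each of the $T$ queries and average using (2). Since $2\alpha\le11/\sqrt m$, the total failure probability is at most $16m\delta+4T\delta+T2^{-J}$. ∎

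### A.2 Proof of Lemma 2

Given $(A,Z)$, draw $U_1,U_2,\dots$ independently from the conditional law of $U$, using new randomness. Let $W_r=(U_1,\dots,U_r)$ and $D_r=I(A;Z\mid C,W_r)$.

The tuples $(U_{r+1},W_r,A,Z)$ and $(U,W_r,A,Z)$ have the same law. Expanding $I(A,U;Z\mid C,W_r)$ by the chain rule in both orders therefore gives
$$D_r-D_{r+1}=I(U;Z\mid C,W_r)-I(U;Z\mid A,W_r).$$
The first term is at least $I(U;Z\mid C)-I(U;W_r\mid C)$. The second is at most $I(U;Z,W_r\mid A)$, which equals $I(U;Z\mid A)$ because $W_r$ is generated from $(A,Z)$. Hence
$$D_r-D_{r+1}\ge\gamma-I(U;W_r\mid C).$$
As long as $I(U;W_r\mid C)<\gamma/2$, the nonnegative quantity $D_r$ drops by more than $\gamma/2$ at each step. So there is an $r\le2D_0/\gamma$ with $I(U;W_r\mid C)\ge\gamma/2$. Take $W=W_r$.

By subadditivity of entropy and conditional independence,
$$I(W;A,Z\mid C)=H(W\mid C)-rH(U\mid A,Z)\le r\,I(U;A,Z\mid C).$$
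Substituting $r\le2I(A;Z\mid C)/\gamma$ completes the proof. ∎

### A.3 Proof of Lemma 3

**Step 1: choosing the inputs.** Take a probe $U$ with $\pi_m(U\mid Y)>\delta$. Then
$$I_m(U\mid Y)>\delta,\qquad I_\infty(U\mid Y)<J^6I_m(U\mid Y).$$
There is a $k\in\{m,Nm,\dots,N^5m\}$ with $I_{Nk}(U\mid Y)\le J\,I_k(U\mid Y)$. Otherwise six successive increases by a factor $J$ would contradict the second inequality. Set
$$a=I_k(U\mid Y)>\delta,\qquad\gamma=\frac a{2J},$$
and run FILTER with these inputs. Note that $Nk\le N^6m=Km$. By data processing, every $X$ generated from $Y$ and at most $N$ fresh blocks of size $k$ satisfies
$$I(U;X\mid Y)\le Ja.\tag{7}$$
Throughout the run, $Y$ is a function of $X_J$, and $X_j$ is a function of $X_{j-1}$ for $j\ge2$.

**Step 2: counting repairs.** The quantity $I(U;X_j\mid Y)$ never decreases. A repair at level $j$ increases it by $I(U;W\mid X_j)\ge\gamma/2$. This follows from Lemma 2 when $j\ge2$, and from $t_1>\gamma$ when $j=1$.

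By (7), among the first $N$ repairs at most $2Ja/\gamma=4J^2$ can be at any one level. Since $4J^3<N$, the run ends after fewer than $N$ repairs. It thus uses at most $Km$ examples, and each level has at most $4J^2$ repairs. At the end,
$$I_k(U\mid X_J)=t_J\le J\gamma=a/2.\tag{8}$$

**Step 3: sizes of the lists.** Define the *size* of a repair at level 1 to be $kb$. Define the size of a repair at level $j\ge2$ to be $I(W;X_{j-1},Z\mid X_j)$, with the lists taken just before the repair. Let $s_j$ be the total size of all repairs at levels $j,\dots,J$ over the whole run. Thus $s_1\ge\dots\ge s_J$.

We claim that at every time
$$I_\infty(X_j\mid Y)\le s_j.\tag{9}$$
Every variable $W$ appended to $X_j$ comes from a repair at some level $i\ge j$. If $i=1$, then $I(W;\theta\mid X_j)\le H(W)\le kb$. If $i\ge2$, then
$$I(W;\theta\mid X_j)\le I(W;\theta,X_1,Z\mid X_i)=I(W;X_{i-1},Z\mid X_i).$$
The inequality holds because $X_i$ is a function of $X_j$, which is a function of $X_1$. The equality holds because $W$ is generated from $(X_{i-1},Z)$. Summing over the appended variables with the chain rule proves (9).

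**Step 4: if no list is profitable enough, the sizes decay.** Suppose for contradiction that every list $X$ occurring in the run has $\pi_k(X\mid Y)<\tau a$. By (9), at every time
$$I_k(X_j\mid Y)\le\tau(s_j+a).\tag{10}$$
Consider a repair at level $j\ge2$. By nesting, the chain rule, (10) and (7),
$$I(X_{j-1};Z\mid X_j)\le I_k(X_{j-1}\mid Y)\le\tau(s_{j-1}+a),$$
$$I(U;X_{j-1},Z\mid X_j)\le I(U;X_{j-1},Z\mid Y)\le Ja.$$
By Lemma 2, this repair has size at most $4J^2\tau(s_{j-1}+a)$. There are at most $4J^3$ repairs in total, and $s_{i-1}\le s_{j-1}$ for $i\ge j$. Therefore, for every $j\ge2$,
$$s_j\le16J^5\tau(s_{j-1}+a)\le\frac{s_{j-1}+a}2,\tag{11}$$
where we used $\tau=J^{-6}$ and $J\ge32$.

Level 1 has at most $4J^2$ repairs, so $s_1\le4J^2kb+s_2$. With (11), this gives $s_1-a\le8J^2kb$. Inequality (11) also reads $s_j-a\le(s_{j-1}-a)/2$. Since $16J^2k\le Nk\le Km$,
$$s_J-a\le2^{-J}\cdot16J^2kb\le2^{-J}Kmb\le\delta<a.$$
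By (10), the final list satisfies $I_k(X_J\mid Y)\le3\tau a$. Combining this with (8),
$$a=I_k(U\mid Y)\le I_k(X_J\mid Y)+I_k(U\mid X_J)\le3\tau a+\frac a2<a,$$
which is a contradiction.

The output $X$ therefore has $\pi_k(X\mid Y)\ge\tau a\ge\tau\delta$. Since $k\le Km$, (2) gives $\pi_{Km}(X\mid Y)\ge\tau\delta$. ∎

### A.4 Proof of Lemma 4

The choice of $J$ gives $2^{J/2}\ge B$. Since $J\ge512$, we also have $2^{J/2}\ge J^{24}=K$. Hence
$$\delta_l\ge m_lb/B\ge2^{-J}Km_lb,$$
and Lemma 3 applies whenever it is called.

We show by induction that $V_{m_l}(Y)\le\delta_l$ after stage $l$. For $l=0$ this is (2). Stage $l\ge1$ starts with $V_{m_{l-1}}(Y)\le\delta_{l-1}$. Since $Km_l=m_{l-1}$, Lemma 3 and (3) show that each call lowers $V_{m_{l-1}}(Y)$ by at least $\tau\delta_l$. The residual is nonnegative, so the stage ends after at most
$$\frac{\delta_{l-1}}{\tau\delta_l}=\frac{K\kappa}\tau$$
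calls. Its stopping condition is the claim for $l$. In particular, the output satisfies $V_m(Y)\le\delta_h=mb/B$.

Each call in stage $l$ uses at most $m_{l-1}$ examples. Since $\sum_lm_{l-1}\le2K^hm$ and $2/\tau\le K$, the total number of examples is at most
$$K^{h+2}\kappa\,m\le mK^3\exp\big(2\sqrt{\ln B\,\ln K}\big).$$
Finally, $\ln K=24\ln J=O(\ln\ln B)$ for $B\ge64$, which gives the stated bound. ∎

### A.5 Proof of Theorem 1

Let $x=\ln(64nbT/\beta)$ and $\Lambda=\exp(2c_0\sqrt{x\ln x})$. Taking $c\ge2c_0+3$ ensures that $\rho(nbT/\beta)\ge288\Lambda$. The squared error is always at most $4G^2$, so the theorem is trivial if $n<\Lambda$. Otherwise set
$$m=\lfloor n/\Lambda\rfloor\ge\frac n{2\Lambda},\qquad B=\frac{64m^2bT}\beta.$$
Since $\ln B\le2x$ and $\ln\ln B\le2\ln x$, SUMMARY uses at most $m\Lambda\le n$ examples.

Choose a finite set $\Theta\subset\mathcal C$ such that every member of $\mathcal C$ is within $\ell_1$ distance $\beta/n$ of $\Theta$. This is possible because $\mathcal Z$ is finite. Say that $\mathcal Q$ *fails for* $\mathcal P$ if
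$$\max_{t\le T}\|\mathcal P\phi_{\mathcal Q,t}-\mathcal Q\phi_{\mathcal Q,t}\|>11G/\sqrt m.$$

**Step 1: every prior has a good procedure.** Given a prior on $\Theta$, run SUMMARY and output $\mathcal Q_Y$, which lies in $\mathcal C$ by convexity. On samples that have probability zero under the prior, output a fixed member of $\mathcal C$.

By Lemma 4, $V_m(Y)\le\beta/(64mT)$. Apply Lemma 1 with $\phi_{y,t}=\phi_{\mathcal Q_y,t}$. The failure probability, averaged over the prior, is at most
$$\frac{(16m+4T)\beta}{64mT}+\frac TB\le\frac{21\beta}{64}<\frac\beta2.$$

**Step 2: one procedure is good on all of $\Theta$.** Each procedure from Step 1 has a vector of failure probabilities in $\mathbb R^\Theta$. Let $\mathcal R$ be the convex hull of these vectors. Every point of $\mathcal R$ is attained by a random choice among finitely many procedures.

Suppose that $\mathcal R$ is disjoint from the open convex set $(-\infty,\beta/2)^\Theta$. Then some nonzero linear functional is at least as large on $\mathcal R$ as on that set. Its coefficients are nonnegative, because the set is unbounded below in every coordinate. After normalization, they form a prior under which every point of $\mathcal R$ has average at least $\beta/2$. This contradicts Step 1.

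Hence some mixture of procedures fails with probability less than $\beta/2$ for every member of $\Theta$. Call it SYNTH.

**Step 3: extension to $\mathcal C$.** Given $\mathcal P\in\mathcal C$, choose $\mathcal P'\in\Theta$ with $\|\mathcal P-\mathcal P'\|_1\le\beta/n$. The laws $\mathcal P^n$ and $(\mathcal P')^n$ are within total variation distance $\beta/2$. So on $S\sim\mathcal P^n$, the output fails for $\mathcal P'$ with probability at most $\beta$.

Every $G$-bounded query satisfies $\|\mathcal P\phi-\mathcal P'\phi\|\le G\beta/n\le G/\sqrt m$. With probability at least $1-\beta$, all errors with respect to $\mathcal P$ are therefore at most $12G/\sqrt m$. Their squares are at most
$$\frac{144G^2}m\le\frac{288\Lambda G^2}n\le\frac{G^2\rho(nbT/\beta)}n.\qquad∎$$

## B CONVERGENCE ANALYSIS

### B.1 Proof of Theorem 2

Let $\mathcal C$ be the set of distributions $\mathcal Q$ for which $\nabla f_{\mathcal Q}$ is $L$-Lipschitz and $f_{\mathcal Q}(\mathbf w_1)-\inf f_{\mathcal Q}\le\Delta$. Both conditions are preserved by mixtures, so $\mathcal C$ is convex. If it is empty, there is nothing to prove.

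Each $\mathcal Q\in\mathcal C$ determines the iterates of Algorithm 1. Define the single $G$-bounded query
$$\phi_{\mathcal Q}(z)=T^{-1/2}\big(\nabla\ell(\mathbf w_1,z),\dots,\nabla\ell(\mathbf w_T,z)\big)\in\mathbb R^{dT}.$$
Theorem 1, applied with one query, gives with probability at least $1-\beta$
$$\frac1T\sum_{t=1}^T\|\nabla f(\mathbf w_t)-\tilde{\mathbf g}_t\|^2\le\frac{G^2\rho(nb/\beta)}n.\tag{12}$$

The optimization error follows from the usual descent argument. Let $D_t^i=\sqrt{\mathbf v_t^i}+\nu$, which lies in $[\nu,G+\nu]$. By smoothness of $f_{\mathcal Q}$ and $L\eta\le\nu$,
$$f_{\mathcal Q}(\mathbf w_{t+1})\le f_{\mathcal Q}(\mathbf w_t)-\eta\sum_{i=1}^d\frac{(\tilde{\mathbf g}_t^i)^2}{D_t^i}\Big(1-\frac{L\eta}{2D_t^i}\Big)\le f_{\mathcal Q}(\mathbf w_t)-\frac{\eta\|\tilde{\mathbf g}_t\|^2}{2(G+\nu)}.$$
Summing over $t$ gives
$$\frac1T\sum_{t=1}^T\|\tilde{\mathbf g}_t\|^2\le\frac{2(G+\nu)\Delta}{\eta T}.$$
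Combine this with (12), using $\|\nabla f(\mathbf w_t)\|^2\le2\|\tilde{\mathbf g}_t\|^2+2\|\nabla f(\mathbf w_t)-\tilde{\mathbf g}_t\|^2$. ∎

### B.2 Proof of Theorem 3

**(a)** Let $\mathcal C$ be the convex set of distributions $\mathcal Q$ with $f_{\mathcal Q}$ bounded below, which we may assume is nonempty. For $\mathcal Q\in\mathcal C$, the function
$$f_{\mathcal Q}(\mathbf w)+\frac G{\sqrt n}\sqrt{1+\|\mathbf w\|^2}$$
is differentiable and tends to infinity with $\|\mathbf w\|$. It therefore has a minimizer $\mathbf w_{\mathcal Q}$, and the first-order condition gives $\|\nabla f_{\mathcal Q}(\mathbf w_{\mathcal Q})\|\le G/\sqrt n$.

Apply Theorem 1 to the single query $\phi_{\mathcal Q}=\nabla\ell(\mathbf w_{\mathcal Q},\cdot)$, and output $\hat{\mathbf w}=\mathbf w_{\mathcal Q}$. With probability at least $1-\beta$,
$$\|\nabla f(\hat{\mathbf w})\|\le\frac G{\sqrt n}+G\sqrt{\frac{\rho(nb/\beta)}n}\le2G\sqrt{\frac{\rho(nb/\beta)}n}.$$

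**(b)** Let $z\in\{\pm1\}$ and $\ell(w,z)=\frac G2(\sqrt{1+w^2}-zw)$. This loss is smooth and nonnegative, and its derivative is bounded by $G$. Let $\mathcal P_\pm$ have mean $\pm\mu$, where $\mu=1/(4\sqrt n)$. Under $\mathcal P_\pm$,
$$f'(w)=\frac G2\Big(\frac w{\sqrt{1+w^2}}\mp\mu\Big).$$
If $|f'(\hat w)|<G\mu/2$, then the sign of $\hat w$ identifies the distribution.

We have $\mathrm{KL}(\mathcal P_+^n\|\mathcal P_-^n)\le4n\mu^2/(1-\mu^2)\le4/15$, so the total variation distance is at most $1/2$. Every test therefore errs with probability at least $1/4$ under one of the two distributions. On that event, $|f'(\hat w)|^2\ge G^2\mu^2/4=G^2/(64n)$. ∎

### B.3 Proofs of the Corollaries

**Corollary 1.** Let $\mathcal C$ contain all distributions on $\mathcal Z$. Let $\phi_{\mathcal Q,t}$ be the $t$-th query of $\mathcal A$ when every answer is the exact expectation under $\mathcal Q$. Pad with zero queries if $\mathcal A$ stops early. Apply Theorem 1 with $G=1$, and return the run for $\mathcal Q=\mathrm{SYNTH}(S)$. ∎

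**Corollary 2.** For each distribution $\mathcal Q$, Brouwer's theorem gives a fixed point $\mathbf w_{\mathcal Q}$ of the continuous map $\mathbf w\mapsto\mathrm{Proj}_{\mathcal W}(\mathbf w-\mathcal QF(\mathbf w,\cdot))$. The fixed-point condition says that $-\mathcal QF(\mathbf w_{\mathcal Q},\cdot)\in\mathcal N(\mathbf w_{\mathcal Q})$. Apply Theorem 1 to $\phi_{\mathcal Q}=F(\mathbf w_{\mathcal Q},\cdot)$ and output $\mathbf w_{\mathcal Q}$. ∎

**Corollary 3.** Divide each coordinate into $\lfloor M\sqrt n\rfloor+1$ equal intervals, and round each example to the center of its cell. There are at most $2^b$ cells, and rounding changes every gradient by at most $G/\sqrt n$. Apply Theorem 3(a) to the rounded examples. The triangle inequality then bounds the norm of the original population gradient by $3G\sqrt{\rho(nb/\beta)/n}$. ∎
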